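\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{asume}[teo]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{claim}[teo]{Claim}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}

\title[Acceleration of the Nonlinear Forward-Backward Algorithm]
{The Exact Range of Acceleration of the Relaxed and Inertial Nonlinear Forward-Backward Algorithm}
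\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when inertia accelerates the Nonlinear Forward-Backward algorithm (NFB) in convex minimization. Let $\lambda$ be the relaxation parameter and let $\zeta$ be the Lipschitz distance from the normalized kernels to the identity. In the absence of a cocoercive term, an explicit curve in the $(\lambda,\zeta)$-plane separates two regimes. On one side, and on the curve, Nesterov's inertial parameters give the $O(1/n^2)$ bound of FISTA, weak convergence of the iterates, and the accelerated linear rate. On the other side, inertia close to one produces cycles, and no prescribed sequence of inertial parameters in $[0,1]$ improves the worst-case order of the method without inertia. Acceleration is possible for some $\lambda$ if and only if $\zeta\le 1/2$, and for $\lambda=1$ if and only if $\zeta\le1/3$. The positive results extend to problems with a cocoercive term. In particular, inertia accelerates Tseng's method whenever the step-size satisfies $\tau L\le 2/3$. This constant is sharp when the objective and its smooth part are convex. It cannot be raised to $7/10$ even when the nonsmooth part is convex as well.
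\par\bigskip
\noindent\textbf{Keywords.} {\it Operator splitting, warped resolvents, inertial methods, Nesterov acceleration, lower bounds, convex optimization}
\par\bigskip
\noindent 2020 {\it Mathematics Subject Classification.} 47H05, 65K05, 90C25, 90C60
\end{abstract}

\maketitle

\section{Introduction}

This article concerns the effect of inertia on the speed of the Nonlinear Forward-Backward algorithm (NFB) \cite{BuiCombettes,Giselsson}, applied to the following problem.

\begin{pro}\label{pro:main}
Let $\HH$ be a real Hilbert space, let $f\colon\HH\to\left]-\infty,+\infty\right]$ be proper, lower semicontinuous and convex, and let $g\colon\HH\to\R$ be convex with a $1/\beta$-Lipschitz gradient, where $\beta=+\infty$ if $g=0$. The problem is to minimize $F=f+g$. We assume that a minimizer $x^*$ exists and write $F^*=F(x^*)$.
\end{pro}

Maul\'en, Rold\'an and Vega \cite{MRV} added inertia and relaxation to NFB. For Problem~\ref{pro:main}, with step-size $\gamma$ and relaxation parameter $\lambda$, their method reads
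\begin{equation}\label{eq:algo}
(\forall n\in\N)\quad
\left\lfloor
\begin{array}{l}
y_n=z_n+\alpha_n(z_n-z_{n-1}),\\
x_n=(M_n+\partial f)^{-1}(M_n-\nabla g)y_n,\\
z_{n+1}=y_n-\lambda\gamma(M_ny_n-M_nx_n).
\end{array}\right.
\end{equation}
As in \cite{MBG}, the kernels $M_n$ may be nonlinear and may change with $n$, provided that $\gamma M_n-\Id$ is $\zeta$-Lipschitz with $\zeta<1$. Three choices are of particular interest.
\begin{itemize}
\item \underline{\textbf{Forward-Backward}}: $M_n=\Id/\gamma$ and $\lambda=1$. With $\alpha_n=(n-1)/(n+2)$, this is FISTA \cite{BeckTeboulle}, which goes back to \cite{Nesterov,Guler}.
\item \underline{\textbf{Forward-Backward-Forward}}: $f=\varphi+h$ with $h$ smooth, $M_n=\Id/\tau-\nabla h$, and $\lambda\gamma=\tau$. This gives inertial versions of Tseng's method (FBF) \cite{Tseng} if $g=0$, and of Forward-Backward-Half-Forward (FBHF) \cite{BricenoDavis} in general.
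\item \underline{\textbf{Variable metric steps}}: the $M_n$ are linear and self-adjoint, with no condition linking $M_n$ to $M_{n+1}$.
\end{itemize}

The analysis in \cite{MRV} is made for general monotone inclusions, as are the earlier ones in \cite{AlvarezAttouch,AlvesMarcavillaca,BSV}. If $\alpha_n\to\alpha$, it requires $\lambda=O((1-\alpha)^2)$. Its linear rate under $s$-strong monotonicity is $1-O(\gamma s)$, as without inertia. However, one experiment in \cite[Section~5.3]{MRV} goes beyond this theory. On a convex denoising problem with condition number $\kappa$, FBF is run with $\tau L=0.9$, where $L$ is the Lipschitz constant of $\nabla h$, and with
\begin{equation}\label{eq:singular}
\alpha_n=\frac{\sqrt\kappa-1}{\sqrt\kappa+1+10^{-4}n}.
\end{equation}
This choice, borrowed from FISTA, halves the number of iterations. The authors single it out in their conclusions, where they ask for rates of convergence and for the optimal inertial and relaxation parameters.

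Several results come close to this question. For exact proximal steps, Attouch and Cabot \cite{AttouchCabot} obtained fast rates for a relaxed inertial method by working with a Moreau envelope, an idea that we also use. The accelerated hybrid proximal extragradient method \cite{MonteiroSvaiter} and its relatives \cite{BTB,BGK} tolerate relative errors, but they modify the extrapolation step and are not of the form \eqref{eq:algo}. Other modifications of FBF, for monotone inclusions, are studied in \cite{Zhang}. On the negative side, cycles were used in \cite{LRP,GTD} to disprove the acceleration of the heavy-ball method; see also \cite{PT,PS} for recent exact results on momentum methods. These results concern constant coefficients and exact gradients. To our knowledge, no accelerated rate was known for \eqref{eq:algo} with general kernels or for inertial FBF.

We show that the answer is governed by the condition
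\begin{equation}\label{eq:region}
\lambda(1+\zeta)\le\frac43\qquad\text{and}\qquad
\sqrt{\frac1{\lambda(1-\zeta)}-\frac34}-\sqrt{\frac1{\lambda(1+\zeta)}-\frac34}\le1 .
\end{equation}
Our results are the following; the first three are stated here for $g=0$.
\begin{itemize}
\item If \eqref{eq:region} holds, then \eqref{eq:algo} satisfies the $O(1/n^2)$ bound of FISTA with the same constant, and its iterates converge weakly. If $f$ is $s$-strongly convex, it attains a linear rate $1-c\sqrt{\gamma s}$ (Theorems~\ref{teo:convex} and~\ref{teo:linear}).
\item If \eqref{eq:region} fails, then for \emph{every} prescribed sequence $(\alpha_n)$ in $[0,1]$ the worst-case error after $N$ steps is at least of order $1/N$. Under strong convexity, halving the distance to the solution takes at least of order $1/(\gamma s)$ steps (Theorem~\ref{teo:lower}). This covers increasing, decreasing and restarted sequences, even if they depend on $N$ and $s$.
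\item Some $\lambda$ satisfies \eqref{eq:region} if and only if $\zeta\le1/2$, and then $\lambda=1/(1+\zeta)$ does (Claim~\ref{claim:region}).
\item Inertia accelerates FBF for $\tau L\le2/3$, and FBHF under a similar condition. For $\tau L>2/3$, FBF can cycle on strongly convex objectives. For $\tau L\ge7/10$, it can cycle even when $\varphi$ and $h$ are both convex (Theorems~\ref{teo:FBF} and~\ref{teo:FBFcycle}).
\end{itemize}

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:acc} proves the accelerated rates and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:part} treats FBF and FBHF, and Section~\ref{sec:conclu} lists what remains open.

\section{Preliminaries and Notation}\label{sec:pre}

We write $\scal\cdot\cdot$ and $\|\cdot\|$ for the inner product and the norm, $\Gamma_0(\HH)$ for the proper lower semicontinuous convex functions on $\HH$, and $\iota_\KK$ for the indicator function of a set $\KK$. For $s\ge0$, $f$ is $s$-strongly convex if $f-\frac s2\|\cdot\|^2$ is convex. We regard $\CC$ as a Euclidean plane. The method in \cite{MRV} also involves a metric $S$. Passing to the inner product $\scal{\cdot}{S\,\cdot}$ reduces it to the case $S=\Id$ considered here. Standard facts of convex analysis can be found in \cite{BauschkeCombettes}. We use two known lemmas.

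\begin{lem}[{\cite{AlvarezAttouch}; see \cite[Lemma~2.1]{MRV}}]\label{lem:AA}
Let $(a_n)$ and $(b_n)$ be nonnegative sequences with $\sum b_n<+\infty$, and let $0\le\alpha_n\le\alpha<1$. If $a_{n+1}\le a_n+\alpha_n(a_n-a_{n-1})+b_n$ for all $n\ge1$, then $(a_n)$ converges.
\end{lem}

The second lemma is the smooth interpolation theorem, with all prescribed function values equal to zero.

\begin{lem}[\cite{LeGruyer,THG}]\label{lem:interp}
Let $\zeta>0$ and let $(w_i,v_i)$ be finitely many pairs of vectors in a Euclidean space such that, for all $i$ and $j$,
\begin{equation}\label{eq:interp}
2\zeta\,|\scal{v_i+v_j}{w_i-w_j}|+\|v_i-v_j\|^2\le\zeta^2\|w_i-w_j\|^2 .
\end{equation}
Then there is a function $\psi$ with a $\zeta$-Lipschitz gradient such that $\nabla\psi(w_i)=v_i$ for all $i$.
\end{lem}

\section{Accelerated Nonlinear Forward-Backward}\label{sec:acc}

\begin{asume}\label{asume:1}
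Let $\gamma>0$, $\lambda>0$ and $\zeta\in\left]0,1\right[$. For every $n\in\N$, $M_n\colon\HH\to\HH$ is such that $\gamma M_n-\Id$ is $\zeta$-Lipschitz. We set
\[
p=\frac1{\lambda(1+\zeta)},\qquad P=\frac1{\lambda(1-\zeta)},\qquad \bar t=\frac{p+P}2,\qquad \chi=\frac{\lambda\gamma}{\beta}.
\]
\end{asume}

\begin{algo}\label{algo:main}
In the context of Problem~\ref{pro:main} and Assumption~\ref{asume:1}, let $(\alpha_n)$ be a sequence in $[0,1]$, let $(z_0,z_{-1})\in\HH^2$, and iterate \eqref{eq:algo}. Unless stated otherwise, $z_{-1}=z_0$.
\end{algo}

The algorithm is well defined because $M_n$ is Lipschitz and strongly monotone. Throughout, we write
\[
u_n=y_n-z_{n+1}\qquad\text{and}\qquad d_n=y_n-x_n,
\]
and we use the quadratic form
\begin{equation}\label{eq:Q}
\begin{aligned}
Q(u,d)=\scal{d-pu}{Pu-d}&=\tfrac14(P-p)^2\|u\|^2-\|d-\bar tu\|^2\\
&=pP\big(\lambda^2\zeta^2\|d\|^2-\|u-\lambda d\|^2\big).
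\end{aligned}
\end{equation}
By the last expression and Assumption~\ref{asume:1}, $Q(u_n,d_n)\ge0$. The middle expression then gives
\begin{equation}\label{eq:disc}
p\|u_n\|^2\le\scal{u_n}{d_n}\le P\|u_n\|^2\qquad\text{and}\qquad
\|z_{n+1}-x_n\|=\|d_n-u_n\|\le E\|u_n\|,
\end{equation}
where $E=\max\{|p-1|,|P-1|\}$.

Our positive results hold when there exists $\sigma>0$ such that
\begin{equation}\label{eq:sigma}
(t-1-\sigma)^2\le\sigma(1-\chi t^2)\qquad\text{for }t=p\text{ and for }t=P.
\end{equation}
We will see in Claim~\ref{claim:region} that this is \eqref{eq:region} when $g=0$. Define
\[
\Phi(x,z)=2\lambda\gamma\big(F(x)-F^*\big)+\frac1\sigma\|z-x\|^2\qquad\text{and}\qquad\Phi_n=\Phi(x_n,z_{n+1}).
\]
The next proposition shows that an NFB step satisfies the basic inequality of a forward-backward step \cite{BeckTeboulle}, with the objective replaced by the Moreau envelope $\min_x\Phi(x,\cdot)$.

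\begin{prop}\label{prop:key}
Suppose that \eqref{eq:sigma} holds and that $f$ is $s$-strongly convex, with $s\ge0$. Then, for all $n\in\N$, $x\in\operatorname{dom}f$ and $z\in\HH$,
\begin{equation}\label{eq:key}
\Phi_n+\|z_{n+1}-z\|^2+\lambda\gamma s\|x_n-x\|^2+\frac1\sigma\|z-x-\sigma u_n\|^2\le\Phi(x,z)+\|y_n-z\|^2 .
\end{equation}
Moreover, set $\mu=\lambda\gamma s/(1+\lambda\gamma sE^2/\sigma)$. Then
\begin{equation}\label{eq:star}
\Phi_n+(1+\mu)\|z_{n+1}-x^*\|^2\le\|y_n-x^*\|^2,
\end{equation}
and, for $n\ge1$, $\theta\in[0,1]$ and $w=(1-\theta)z_n+\theta x^*$,
\begin{equation}\label{eq:theta}
\Phi_n+\|z_{n+1}-w\|^2+\theta\mu\|z_{n+1}-x^*\|^2\le(1-\theta)\Phi_{n-1}+\|y_n-w\|^2 .
\end{equation}
\end{prop}

\begin{proof}
Write $u=u_n$ and $d=d_n$. We first show that
\begin{equation}\label{eq:R}
R:=2\scal ud-(1+\sigma)\|u\|^2-\chi\|d\|^2-\frac1\sigma\|d-u\|^2\ge0 .
\end{equation}
The term $\|d\|^2$ cancels in $R-(\chi+1/\sigma)Q(u,d)$. Hence this quadratic form equals $a\scal ud+b\|u\|^2$ for some constants $a$ and $b$. For $t\in\{p,P\}$, $Q$ vanishes when $d=tu$, and so
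\[
at+b=2t-1-\sigma-\chi t^2-\frac{(t-1)^2}\sigma=1-\chi t^2-\frac{(t-1-\sigma)^2}{\sigma}\ge0 .
\]
Thus $at+b\ge0$ on $[p,P]$, and \eqref{eq:R} follows from \eqref{eq:disc} and $Q(u,d)\ge0$.

By \eqref{eq:algo}, $u/(\lambda\gamma)-\nabla g(y_n)\in\partial f(x_n)$. Convexity of $g$ and the descent lemma give $g(x_n)-g(x)\le\scal{\nabla g(y_n)}{x_n-x}+\|d\|^2/(2\beta)$. Therefore,
\begin{align*}
2\lambda\gamma\big(F(x_n)&-F(x)\big)+\lambda\gamma s\|x_n-x\|^2\le2\scal u{x_n-x}+\chi\|d\|^2\\
&=\|y_n-z\|^2-\|z_{n+1}-z\|^2+\|u\|^2-2\scal ud+\chi\|d\|^2+2\scal u{z-x}\\
&\le\|y_n-z\|^2-\|z_{n+1}-z\|^2-\frac1\sigma\|z_{n+1}-x_n\|^2-\sigma\|u\|^2+2\scal u{z-x},
\end{align*}
where the last step uses \eqref{eq:R}. Completing the square in the last two terms gives \eqref{eq:key}.

By \eqref{eq:disc}, $\|z_{n+1}-x^*\|\le\|x_n-x^*\|+E\|u\|$. The Cauchy--Schwarz inequality then yields
\[
\mu\|z_{n+1}-x^*\|^2\le\lambda\gamma s\|x_n-x^*\|^2+\sigma\|u\|^2,
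\]
so \eqref{eq:key} with $x=z=x^*$ gives \eqref{eq:star}. Finally, multiply \eqref{eq:star} by $\theta$, multiply \eqref{eq:key} with $(x,z)=(x_{n-1},z_n)$ by $1-\theta$, and add. Since $z\mapsto\|y_n-z\|^2-\|z_{n+1}-z\|^2$ is affine, we obtain \eqref{eq:theta}.
\end{proof}

With this estimate, the arguments known for the inertial forward-backward method apply. The proof of weak convergence in the second assertion below follows \cite{JangRyu,BFN}.

\begin{teo}\label{teo:convex}
Consider Algorithm~\ref{algo:main} and suppose that \eqref{eq:sigma} holds.
\begin{enumerate}
\item If $\sup_n\alpha_n<1$, then $F(x_n)\to F^*$, and $(x_n)$ and $(z_n)$ converge weakly to the same minimizer.
\item If $\alpha_n=(n-1)/(n+2)$ for $n\ge1$, then the same conclusions hold, and
\[
(\forall n\in\N)\qquad F(x_n)-F^*\le\frac{2\|z_0-x^*\|^2}{\lambda\gamma(n+2)^2}.
\]
\end{enumerate}
\end{teo}

\begin{proof}
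If $\Phi_n\to0$, then $F(x_n)\to F^*$ and $z_{n+1}-x_n\to0$, so every weak cluster point of $(z_n)$ is a minimizer. We use this in both parts.

(1) Let $\alpha=\sup_n\alpha_n$. With $\theta=0$, \eqref{eq:theta} gives
\[
\Phi_n+\|z_{n+1}-z_n\|^2\le\Phi_{n-1}+\alpha^2\|z_n-z_{n-1}\|^2,
\]
so $\sum\|z_{n+1}-z_n\|^2<+\infty$. With $a_n=\|z_n-x^*\|^2$, \eqref{eq:star} gives
\[
\Phi_n+a_{n+1}\le a_n+\alpha_n(a_n-a_{n-1})+2\|z_n-z_{n-1}\|^2 .
\]
By Lemma~\ref{lem:AA}, $(a_n)$ converges for every minimizer $x^*$. Hence $\Phi_n\to0$, and Opial's lemma \cite[Lemma~2.47]{BauschkeCombettes} applies.

(2) Set $t_n=(n+2)/2$ and $v_n=t_nz_{n+1}-(t_n-1)z_n$. For $n\ge1$ we have $t_ny_n-(t_n-1)z_n=v_{n-1}$ and $t_n(t_n-1)\le t_{n-1}^2$. Take $\theta=1/t_n$ in \eqref{eq:theta} and multiply by $t_n^2$. This shows that
\[
H_n(x^*)=t_n^2\Phi_n+\|v_n-x^*\|^2
\]
is nonincreasing. By \eqref{eq:star}, $H_0(x^*)\le\|z_0-x^*\|^2$. This proves the rate, and also that $\Phi_n\to0$ and $(v_n)$ is bounded.

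For any two minimizers $x^*$ and $x'$, the sequence $H_n(x^*)-H_n(x')$ converges, hence so does $\scal{v_n}{x^*-x'}$. By induction,
\[
z_{n+1}=\frac{2}{(n+1)(n+2)}\sum_{j=0}^n(j+1)v_j .
\]
Thus $(z_n)$ is bounded and $\scal{z_n}{x^*-x'}$ converges. Taking for $x^*$ and $x'$ two weak cluster points of $(z_n)$, we conclude that they coincide.
\end{proof}

In the first assertion, $(\alpha_n)$ need not be monotone or convergent, and it may be as close to $1$ as desired without any reduction of $\lambda$.

\subsection{Linear convergence}

\begin{teo}\label{teo:linear}
Consider Algorithm~\ref{algo:main}. Suppose that \eqref{eq:sigma} holds and that $f$ is $s$-strongly convex with $s>0$. Let $\mu$ be as in Proposition~\ref{prop:key}, let $K\ge1$, and suppose that
\[
\frac{\sqrt\mu}K\le1-\alpha_n\le K\sqrt\mu\qquad\text{for }1\le n\le N.
\]
Then
\[
\frac s2\|x_N-x^*\|^2\le F(x_N)-F^*\le\frac2{\lambda\gamma}\Big(1-\frac{\sqrt\mu}{2K}\Big)^N\|z_0-x^*\|^2 .
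\]
\end{teo}

\begin{proof}
The first inequality is strong convexity. For the second, we may assume that $x^*=0$ and, by \eqref{eq:star}, that $N\ge1$. Set $\theta=\sqrt\mu/(2K)\le1/2$ and
\[
H_n=\Phi_n+\|z_{n+1}-(1-\theta)z_n\|^2+\theta\mu\|z_{n+1}\|^2 .
\]
Let $1\le n\le N$ and $r=\alpha_n/(1-\theta)$. Since $\alpha_n\le1-2\theta$, we have $0\le r\le1-\theta$. Since $1-r\le1-\alpha_n\le K\sqrt\mu$, we also have $(1-r)\theta\le\mu/2\le(1-\theta)\mu$. Now
\[
y_n-(1-\theta)z_n=r\big(z_n-(1-\theta)z_{n-1}\big)+(1-r)\theta z_n .
\]
By \eqref{eq:theta} and the convexity of $\|\cdot\|^2$,
\[
H_n\le(1-\theta)\Phi_{n-1}+r\|z_n-(1-\theta)z_{n-1}\|^2+(1-r)\theta^2\|z_n\|^2\le(1-\theta)H_{n-1}.
\]
Finally, \eqref{eq:star} gives $\Phi_0+(1+\mu)\|z_1\|^2\le\|z_0\|^2$, whence $H_0\le4\|z_0\|^2$.
\end{proof}

Since $\mu\sim\lambda\gamma s$ as $\gamma s\to0$, this is the accelerated linear rate.

\subsection{Analyzing the relaxation parameter}

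\begin{claim}\label{claim:region}
Suppose that $g=0$.
\begin{enumerate}
\item Condition \eqref{eq:sigma} holds for some $\sigma>0$ if and only if \eqref{eq:region} holds.
\item Some $\lambda>0$ satisfies \eqref{eq:region} if and only if $\zeta\le1/2$. In that case $\lambda=1/(1+\zeta)$ does.
\item The value $\lambda=1$ satisfies \eqref{eq:region} if and only if $\zeta\le1/3$.
\end{enumerate}
\end{claim}

\begin{proof}
Condition \eqref{eq:region} says that $p\ge3/4$ and $\sqrt{P-3/4}-\sqrt{p-3/4}\le1$.

(1) The inequality $(t-1-\sigma)^2\le\sigma$ is equivalent to
\[
(\sqrt\sigma-1/2)^2\le t-3/4\le(\sqrt\sigma+1/2)^2 .
\]
The intervals $[\,|\sqrt\sigma-1/2|,\sqrt\sigma+1/2\,]$ have length at most $1$, and every interval $[c,c+1]$ with $c\ge0$ is one of them.

(2) Under \eqref{eq:region}, $P\le p+1+\sqrt{4p-3}\le3p$, because $(2p-1)^2-(4p-3)=4(p-1)^2$. The inequality $P\le3p$ means that $\zeta\le1/2$. For $p=1$, \eqref{eq:region} is exactly $P\le3$.

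(3) For $\lambda=1$, $p\ge3/4$ means that $\zeta\le1/3$. Then $P\le3/2$, and the second inequality holds.
\end{proof}

\begin{rem}
For fixed $\zeta$, the difference of square roots in \eqref{eq:region} tends to $+\infty$ as $\lambda\to0$. Thus \eqref{eq:region} bounds $\lambda$ from below as well as from above. In the convergence conditions of \cite{MRV}, by contrast, a smaller $\lambda$ is always admissible.
\end{rem}

\section{Optimality of the Parameter Condition}\label{sec:lower}

In this section $g=0$. Replacing $(f,M_n)$ by $(\gamma f,\gamma M_n)$, we also take $\gamma=1$.

\subsection{Cycles}

Orbits on regular polygons were used in \cite{GTD}. The orbit below combines a polygon with many sides and an oscillation of period two. The polygon satisfies $Q>0$, but it violates one of the inequalities required by convexity. The oscillation repairs that inequality at the price of lowering $Q$. When \eqref{eq:region} fails, the total value of $Q$ stays positive.

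\begin{prop}\label{prop:cycle}
Suppose that \eqref{eq:region} fails. There exist $\bar\alpha\in\left]0,1\right[$, $s_0>0$, $\eta>0$ and periodic sequences $(\hat z_n)$ and $(\hat x_n)$ in $\R^3$ with the following properties. The polytope $\KK=\conv\{\hat x_n\}$ contains $0$, and $\|\hat x_n\|$ is a positive constant. For $\alpha\in[\bar\alpha,1]$, set
\[
\hat y_n=\hat z_n+\alpha(\hat z_n-\hat z_{n-1}),\qquad\hat u_n=\hat y_n-\hat z_{n+1},\qquad\hat d_n=\hat y_n-\hat x_n .
\]
Then:
\begin{enumerate}
\item\label{it:c1} $\hat u_n\in\partial\big(\iota_\KK+\frac s2\|\cdot\|^2\big)(\hat x_n)$ for all $n$ and all $s\in[0,s_0]$;
\item\label{it:c2} $Q(\hat u_n,\hat d_n)\ge\eta$ for all $n$;
\item\label{it:c3} there is a function $\psi$, depending on $\alpha$, with a $\zeta$-Lipschitz gradient such that $\nabla\psi(\hat y_n)-\nabla\psi(\hat x_n)=\hat u_n/\lambda-\hat d_n$ for all $n$.
\end{enumerate}
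\end{prop}

\begin{proof}
Let $q(t)=(t-p)(P-t)$, so that $q(\bar t)=(P-p)^2/4>0$. We claim that there exist $a>0$ and $w>0$ such that
\begin{equation}\label{eq:aw}
4wa^2>1\qquad\text{and}\qquad a^2q(3/4-w)+q(\bar t)>0 .
\end{equation}
If $p<3/4$, take $w=3/4-p$ and $a$ large. Otherwise, set $p'=p-3/4$ and $P'=P-3/4$. Then $\sqrt{P'}-\sqrt{p'}>1$, and therefore
\[
\inf_{w>0}\frac{-q(3/4-w)}{4w}=\inf_{w>0}\frac{(p'+w)(P'+w)}{4w}=\frac{(\sqrt{P'}+\sqrt{p'})^2}4<\frac{(P'-p')^2}4=q(\bar t).
\]
Choose $w$ nearly attaining the infimum and $a^2$ slightly larger than $1/(4w)$. This proves \eqref{eq:aw}.

Let $k$ be a large even integer and let $\vartheta\in\left]0,1\right]$. Set $\omega=2\pi/k$, $U=2-2\cos\omega$ and $r=1/U+1-\bar t>0$. Define $k$-periodic sequences in $\R\times\CC$ by
\[
\hat z_n=\Big(\frac{(-1)^na}4,\ \frac{e^{in\omega}}U\Big),\qquad
\hat x_n=\big((-1)^nwa,\ re^{i(n+\vartheta)\omega}\big).
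\]
The $\hat x_n$ have constant norm and mean zero, so $0\in\KK$. For $\alpha=1$, we have $\hat u_n=((-1)^na,e^{in\omega})$ and
\begin{equation}\label{eq:Dj}
\scal{\hat u_n}{\hat x_n-\hat x_{n+j}}=\big(1-(-1)^j\big)wa^2+r\big(\cos\vartheta\omega-\cos(j+\vartheta)\omega\big).
\end{equation}
If moreover $\vartheta=1$, then
\[
\hat d_n=\Big((-1)^n(3/4-w)a,\ e^{in\omega}\big(1+(\bar t-1)e^{i\omega}\big)\Big).
\]
In this case $\|\hat u_n\|$ and $\|\hat d_n\|$ are smaller than a constant $C$ independent of $k$. As $k\to+\infty$, $Q(\hat u_n,\hat d_n)$ tends to $a^2q(3/4-w)+q(\bar t)$, and \eqref{eq:Dj} with $j=-1$ tends to $2wa^2-1/2$. Both limits are positive by \eqref{eq:aw}.

Fix $k$ large, and then $\vartheta<1$ so close to $1$ that these strict inequalities persist. For $1\le j\le k-2$ we have $\vartheta<j+\vartheta<k-\vartheta$, so \eqref{eq:Dj} is positive. Hence \eqref{eq:Dj} is positive whenever $j\not\equiv0\pmod k$.

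By continuity, there exist $\bar\alpha$, $s_0$ and $\eta$ such that, for $\alpha\in[\bar\alpha,1]$ and $s\in[0,s_0]$, assertion \eqref{it:c2} holds, $\|\hat u_n\|\le C$, $\|\hat d_n\|\le C$, and
\[
\scal{\hat u_n-s\hat x_n}{\hat x_n-\hat x_m}\ge0\qquad\text{for all }n\text{ and }m.
\]
The last inequality is assertion \eqref{it:c1}.

For \eqref{it:c3}, set $e_n=\hat u_n/\lambda-\hat d_n$ and apply Lemma~\ref{lem:interp} to the pairs $(\hat y_n,e_n/2)$ and $(\hat x_n,-e_n/2)$, $0\le n<k$. For the two pairs with the same index, \eqref{eq:interp} reads $\|e_n\|\le\zeta\|\hat d_n\|$, which follows from \eqref{it:c2} and \eqref{eq:Q}. The points $\hat x_n$ and $\hat y_n$ lie within $2C$ of $\hat z_{n+1}$, and distinct points $\hat z_n$ are at least $U^{-1/2}\ge k/(2\pi)$ apart. So points with different indices are at least $k/(2\pi)-4C$ apart, while $\|e_n\|\le(1+1/\lambda)C$. Thus \eqref{eq:interp} holds for them too, provided that $k$ was chosen large enough.
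\end{proof}

\begin{teo}\label{teo:cycle}
Suppose that \eqref{eq:region} fails, and let $\bar\alpha$, $s_0$ and $\KK$ be as in Proposition~\ref{prop:cycle}. For every $\alpha\in[\bar\alpha,1]$ there is a fixed kernel $M_n\equiv\Id+\nabla\psi$ satisfying Assumption~\ref{asume:1} with the following property. If $f=\iota_\KK+\frac s2\|\cdot\|^2$ with $0<s\le s_0/\lambda$, then Algorithm~\ref{algo:main} with $\alpha_n\equiv\alpha$ and a suitable pair $(z_0,z_{-1})$ is periodic, and $f(x_n)-\min f$ is a positive constant.
\end{teo}

\begin{proof}
By Proposition~\ref{prop:cycle}, $M_n\hat y_n-M_n\hat x_n=\hat u_n/\lambda\in\partial f(\hat x_n)$. Starting from $(\hat z_0,\hat z_{-1})$, we get $x_n=\hat x_n$ and $z_{n+1}=\hat z_{n+1}$ by induction. Finally, $\min f=f(0)=0$.
\end{proof}

\subsection{Arbitrary inertial sequences}

A cycle excludes only inertial parameters that stay close to $1$. It says nothing about a sequence that is sometimes reset to $0$, for example. The next theorem covers all sequences, and uses the standard initialization $z_{-1}=z_0$.

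\begin{teo}\label{teo:lower}
Suppose that \eqref{eq:region} fails. There is a constant $c=c(\lambda,\zeta)>0$ with the following property. For every $N\in\N$ and all $\alpha_0,\dots,\alpha_N\in[0,1]$, there exist a Euclidean space $\HH$, a $\frac c{N+1}$-strongly convex function $f\in\Gamma_0(\HH)$, symmetric matrices $M_n$ satisfying Assumption~\ref{asume:1}, and a point $z_0$ with $\|z_0-x^*\|=1$, such that Algorithm~\ref{algo:main} satisfies
\[
\|x_n-x^*\|\ge\frac12\qquad\text{and}\qquad f(x_n)-\min f\ge\frac c{8(N+1)}\qquad\text{for }0\le n\le N.
\]
\end{teo}

The idea is as follows. To make fast progress on a flat quadratic, the inertial parameters must stay close to $1$ over long stretches. During these stretches, copies of the cycle amplify the perturbation that the kernels can produce. The amplified perturbation is then used to move a new coordinate away from the solution.

\begin{proof}
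The second inequality follows from the first by strong convexity. Set $\Lambda=N+1$.

\emph{Step 1: trajectories.} A \emph{trajectory} consists of a function $f\in\Gamma_0$ on a Euclidean space, minimized at $0$, and vectors $z_{-1}=z_0,z_1,\dots,z_{N+1}$ and $x_0,\dots,x_N$ such that
\[
u_n\in\lambda\partial f(x_n)\qquad\text{for }0\le n\le N.
\]
Here $y_n=z_n+\alpha_n(z_n-z_{n-1})$, $u_n=y_n-z_{n+1}$ and $d_n=y_n-x_n$, as before. We call $Q(u_n,d_n)$ the \emph{balance} at time $n$; it may be negative. We use four facts.

\begin{itemize}
\item[(a)] A trajectory whose balances are all nonnegative is generated by Algorithm~\ref{algo:main}. Indeed, $e_n=u_n/\lambda-d_n$ satisfies $\|e_n\|\le\zeta\|d_n\|$ by \eqref{eq:Q}. Hence there is a symmetric matrix $B_n$ with $\|B_n\|\le\zeta$ and $B_nd_n=e_n$, namely a multiple of a reflection or of the identity. Take $M_n=\Id+B_n$.
\item[(b)] Given $W>0$, multiply all vectors by $\sqrt W$ and replace $f$ by $Wf(\cdot/\sqrt W)$. This \emph{copy of weight $W$} is a trajectory. Its balances are multiplied by $W$, and its modulus of strong convexity is unchanged. The orthogonal direct sum of trajectories, with the separable sum of their functions, is a trajectory whose balances are the sums of the balances.
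\item[(c)] A trajectory defined up to some time can be continued with nonnegative balances, by running \eqref{eq:algo} with $M_n=\Id$. It can also rest at $0$, with balance $0$, during any initial period.
\item[(d)] If $\operatorname{dom}f$ is bounded, then $\partial f$ is surjective, so $z_{n+1}$ can be chosen freely at each step. Thus a trajectory resting at $0$ can be brought to any prescribed pair $(z_{n-1},z_n)$ by the two steps $n-2$ and $n-1$. We call these steps a \emph{launch}. Their balances are bounded in terms of $\lambda$, $\zeta$, $\operatorname{dom}f$ and the prescribed pair only.
\end{itemize}

\emph{Step 2: two building blocks.} Let $\bar\alpha$, $s_0$, $\eta$ and $\KK$ be given by Proposition~\ref{prop:cycle}.

A \emph{cycle} has $\lambda f=\iota_\KK+\frac{s_0}2\|\cdot\|^2$. It is launched onto $(\hat z_n)$ and follows $(\hat z_n,\hat x_n)$ as long as $\alpha_n\ge\bar\alpha$. During that time its balance is at least $\eta$. Afterwards it is continued by (c).

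For an interval $J=\{a,\dots,b\}\subset\{0,\dots,N\}$, define
\[
v_a=1,\qquad v_j=1+\alpha_jv_{j-1}\quad(a<j\le b),\qquad\Theta(J)=\sum_{j\in J}v_j .
\]
Then $v_j\le\Lambda$, $\Theta(J)\le|J|^2$, and $\Theta$ is monotone with respect to inclusion.

A \emph{ramp} of capacity $\Gamma\ge1$ starting at time $a$ lives on $\R$ and has
\[
\lambda f(x)=\iota_{[0,1]}(x)+\frac\delta2x^2,\qquad\delta=\frac1{2(1+\bar t)\Gamma},\qquad z_{a-1}=z_a=1 .
\]
This pair is the initial condition if $a=0$, and is reached by a launch otherwise. We say that the ramp is \emph{active} at the times $n\ge a$ such that $\Theta(\{a,\dots,n\})\le\Gamma$. At these times we set $x_n=y_n/(1+\bar t\delta)$ and $u_n=\delta x_n$, so that $d_n=\bar tu_n$. Afterwards the ramp is continued by (c).

We check by induction that $x_n\in[1/2,1]$ while the ramp is active. If this holds for $a\le j<n$, then $0\le z_j-z_{j+1}\le\delta v_j$ for those $j$. Consequently
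\[
1\ge y_n\ge1-\delta\,\Theta(\{a,\dots,n\})\ge\frac12+\bar t\delta,
\]
and $x_n\in[1/2,1]$. The balance of an active ramp is therefore at least $(P-p)^2\delta^2/16$. After decreasing $\eta$, we may assume that it is at least $\eta/\Gamma^2$.

By (d), there is $B>0$, depending only on $\lambda$ and $\zeta$, such that the balances during the launch of any cycle or ramp are at least $-B$. Set $\rho=1+\eta/B$. Choose an integer $\ell_0\ge3$ such that
\begin{equation}\label{eq:ell0}
\frac\eta B\,\rho^{\lfloor(\ell-1)/2\rfloor-1}\ge64\,\ell^{32}\qquad\text{for all }\ell\ge\ell_0,
\end{equation}
and set $K=\ell_0/(1-\bar\alpha)$ and $\Gamma_*=(K+1)\Lambda$. A \emph{main ramp} is a ramp of weight $1$ and capacity $\Gamma_*$.

\emph{Step 3: long stretches of large inertia.} Let $J$ be an interval with $\Theta(J)>K\Lambda$. Cut $J$ into consecutive blocks, by starting a new block at each $j$ with $\alpha_j<\bar\alpha$. We claim that, for some $\ell\ge\ell_0$, at least $\Lambda/\ell^4$ blocks have length $\ell$.

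Let $\ell_1,\ell_2,\dots$ be the lengths of the blocks. On the $i$-th block, $v_j\le\sum_{i'\le i}\bar\alpha^{\,i-i'}\ell_{i'}$. By the Cauchy--Schwarz inequality,
\[
\Theta(J)\le\sum_{i'\le i}\bar\alpha^{\,i-i'}\ell_i\ell_{i'}\le\frac1{1-\bar\alpha}\sum_{i\ge1}\ell_i^2 .
\]
If the claim were false, then $\sum_{i\ge1}\ell_i^2\le(\ell_0-1)\Lambda+\Lambda\sum_{\ell\ge\ell_0}\ell^{-2}\le\ell_0\Lambda$. This would give $\Theta(J)\le K\Lambda$, a contradiction.

\emph{Step 4: a main ramp pays for its successor.} Suppose that a main ramp starts at time $a$ and that $\Theta(\{a,\dots,N\})>K\Lambda$. Let $J=\{a,\dots,b\}$ be the shortest such interval with $\Theta(J)>K\Lambda$. Then $\Theta(J)\le\Gamma_*$, so the ramp is active on $J$. Moreover, $\Gamma_*\le2K\Lambda<2\Lambda^2$.

By Step 3, $J$ contains $m\ge\Lambda/\ell^4$ blocks of some length $\ell\ge\ell_0$. Let $n_1<\dots<n_m$ be their last indices, and set $n_0=a-1$ and $D_i=n_i-n_{i-1}$. With $T=\lfloor(\ell-1)/2\rfloor$, the last $2T$ indices of each of these blocks form $T$ consecutive pairs on which $\alpha_j\ge\bar\alpha$. Define
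\[
\Gamma_1=\Gamma_*,\qquad\Gamma_i=\min\{D_i^2,\Gamma_*\}\quad(2\le i\le m),\qquad
W_1=1,\qquad W_{i+1}=\frac{\eta\rho^{T-1}}{B\,\Gamma_i^2}\,W_i .
\]

We add trajectories in new orthogonal coordinates, for $i=1,\dots,m$ in turn. Assume that a ramp of capacity $\Gamma_i$ and weight $W_i$ starts at time $n_{i-1}+1$; for $i=1$ this is the given main ramp. It is active up to time $n_i$, with balance at least $b_i=\eta W_i/\Gamma_i^2$.

For $j=1,\dots,T-1$, launch a cycle of weight $b_i\rho^{j-1}/B$ during the $j$-th pair of the $i$-th selected block. During the $j$-th pair, $1\le j\le T$, the ramp and the cycles launched in the earlier pairs have total balance at least
\[
b_i+\frac\eta B\,b_i\big(1+\rho+\dots+\rho^{j-2}\big)=b_i\rho^{j-1}.
\]
For $j<T$, this covers the launch of the new cycle. For $j=T$, it covers the launch of any ramp of weight at most $b_i\rho^{T-1}/B=W_{i+1}$, starting at time $n_i+1$. If $i<m$, we launch a ramp of capacity $\Gamma_{i+1}$ and weight $W_{i+1}$.

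It remains to estimate $W_{m+1}$. Since $\sum_iD_i\le\Lambda\le m\ell^4$, the inequality of arithmetic and geometric means gives $\prod_iD_i\le\ell^{4m}$. Also $\Lambda\le(2\ell^4)^m$. Hence
\[
\prod_{i=1}^m\Gamma_i\le2\Lambda^2\ell^{8m}\le(8\ell^{16})^m,
\]
and \eqref{eq:ell0} yields $W_{m+1}\ge1$. So, for $i=m$, we can launch a new main ramp. It starts at time $n_m+1\in\{a+1,\dots,b+1\}$.

\emph{Step 5: conclusion.} Begin with a main ramp at time $0$, and repeat Step 4 as long as it applies. The starting times increase, so the process stops. The last main ramp either starts at time $N+1$ or is active up to time $N$. Thus some main ramp is active at each time $n\le N$.

Form the direct sum of all the trajectories constructed. At any time at most one launch takes place, and it is covered as in Step 4. All other balances are nonnegative. By (a), the sum is generated by Algorithm~\ref{algo:main}. Its minimizer is $x^*=0$, and $\|z_0\|=1$ because only the first ramp starts away from $0$. The active main ramp gives $\|x_n\|\ge1/2$ for $0\le n\le N$. Finally, all capacities are at most $\Gamma_*$, so $f$ is $c/\Lambda$-strongly convex with
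\[
c=\frac1\lambda\min\Big\{s_0,\frac1{2(1+\bar t)(K+1)}\Big\}.\qedhere
\]
\end{proof}

We can now state the dichotomy. Let
\[
\mathcal E_N=\inf_{\alpha_0,\dots,\alpha_N\in[0,1]}\ \sup\ \min_{0\le n\le N}\big(f(x_n)-\min f\big),
\]
where the supremum is over all $\HH$, all $f\in\Gamma_0(\HH)$, all kernels satisfying Assumption~\ref{asume:1}, and all $z_0$ within distance $1$ of a minimizer.

\begin{cor}\label{cor:dichotomy}
Let $\lambda(1+\zeta)\le2$. Up to constants depending only on $\lambda$ and $\zeta$, $\mathcal E_N$ is of order $(N+1)^{-2}$ if \eqref{eq:region} holds, and of order $(N+1)^{-1}$ otherwise. In the second case, $\alpha_n\equiv0$ attains the optimal order.
\end{cor}

\begin{proof}
A single ramp of capacity $(N+1)^2$ shows that $\mathcal E_N$ is always at least of order $(N+1)^{-2}$. Under \eqref{eq:region}, Theorem~\ref{teo:convex} and Claim~\ref{claim:region} give the matching upper bound.

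If \eqref{eq:region} fails, the lower bound is Theorem~\ref{teo:lower}. For the upper bound, take $\alpha_n\equiv0$. Since $p\ge1/2$, \eqref{eq:disc} gives $2\scal{u_n}{d_n}\ge\|u_n\|^2$. Hence
\[
2\lambda\big(f(x_n)-\min f\big)\le2\scal{u_n}{x_n-x^*}\le\|z_n-x^*\|^2-\|z_{n+1}-x^*\|^2 .
\]
Summing over $n$ gives $\mathcal E_N\le1/(2\lambda(N+1))$.
\end{proof}

\begin{rem}
The obstruction comes from the form of the inertial step in \eqref{eq:algo}. The inequality $Q(u_n,d_n)\ge0$ is a relative error criterion of the type used in \cite{MonteiroSvaiter}. The extrapolation used there, which also involves the points $x_n$, gives $O(1/n^2)$ for every $\zeta<1$. Theorem~\ref{teo:lower} shows that, for $\zeta>1/2$, this cannot be achieved by tuning $\lambda$ and $(\alpha_n)$ in \eqref{eq:algo}.
\end{rem}

\section{Particular Cases: FBF and FBHF}\label{sec:part}

\begin{pro}\label{pro:FBF}
In Problem~\ref{pro:main}, suppose that $f=\varphi+h$, where $h\colon\HH\to\R$ is convex with an $L$-Lipschitz gradient, $L>0$.
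\end{pro}

Here $\varphi+h$ is convex, but $\varphi$ need not be. This is all that NFB requires, and it suffices for the convergence of FBF without inertia (see also \cite{Le}). Since $\varphi+\frac L2\|\cdot\|^2$ is convex, $\prox_{\tau\varphi}$ is single-valued when $\tau L<1$.

\begin{algo}\label{algo:FBF}
In the context of Problem~\ref{pro:FBF}, let $\tau\in\left]0,1/L\right[$, let $(\alpha_n)$ be a sequence in $[0,1]$, and iterate
\[
(\forall n\in\N)\quad
\left\lfloor
\begin{array}{l}
y_n=z_n+\alpha_n(z_n-z_{n-1}),\\
x_n=\prox_{\tau\varphi}\big(y_n-\tau\nabla h(y_n)-\tau\nabla g(y_n)\big),\\
z_{n+1}=x_n-\tau\big(\nabla h(x_n)-\nabla h(y_n)\big).
\end{array}\right.
\]
\end{algo}

This is inertial FBHF, and it is inertial FBF when $g=0$. We say that it \emph{cycles} if, for some pair $(z_0,z_{-1})$, it is periodic and $F(x_n)-F^*$ is a positive constant.

\begin{teo}\label{teo:FBF}
Consider Algorithm~\ref{algo:FBF}.
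\begin{enumerate}
\item If $\frac32\tau L+\sqrt{\tau/\beta}\le1$, then the conclusions of Theorems~\ref{teo:convex} and~\ref{teo:linear} hold, with $\lambda\gamma=\tau$. For FBF, this condition is $\tau L\le2/3$.
\item If $g=0$ and $\tau L>2/3$, then there exist $\bar\alpha<1$ and $s_1>0$ with the following property. For all $\alpha\in[\bar\alpha,1]$ and $s\in\left]0,s_1\right]$, the algorithm with $\alpha_n\equiv\alpha$ cycles on an instance of Problem~\ref{pro:FBF} in $\R^3$ where $f$ is $s$-strongly convex.
\end{enumerate}
\end{teo}

\begin{proof}
Set
\[
M_n=\frac1\tau\Id-\nabla h,\qquad\lambda=1-\frac{\tau L}2,\qquad\gamma=\frac\tau\lambda,\qquad\zeta=\frac{\gamma L}2=\frac{\tau L}{2-\tau L}.
\]
Then \eqref{eq:algo} is Algorithm~\ref{algo:FBF}, and $\gamma M_n-\Id=\gamma(\frac L2\Id-\nabla h)$. By the Baillon--Haddad theorem, this operator is $\zeta$-Lipschitz exactly when $h$ is convex with an $L$-Lipschitz gradient. We have $p=1$, $P=1/(1-\tau L)$ and $\chi=\tau/\beta$.

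(1) Take $\sigma=3\tau L/2\in\left]0,1\right]$, so that $\chi\le(1-\sigma)^2$. For $t=1$, \eqref{eq:sigma} reads $\chi\le1-\sigma$. For $t=P$, it reads
\[
\chi\le\Big(1-\frac{2\sigma}3\Big)^2-\frac{\sigma(2\sigma-1)^2}9=(1-\sigma)\Big(1-\frac49\sigma(1-\sigma)\Big).
\]
Both inequalities hold.

(2) Here $\zeta>1/2$, so \eqref{eq:region} fails by Claim~\ref{claim:region}. Theorem~\ref{teo:cycle} provides the function $\gamma f$ and the kernel $\gamma M_n=\Id+\nabla\psi$. It remains to set $h=\frac L4\|\cdot\|^2-\psi/\gamma$ and $\varphi=f-h$.
\end{proof}

The function $\varphi$ in the second assertion may be nonconvex. The next theorem shows that requiring $\varphi$ to be convex can raise the threshold only slightly.

\begin{teo}\label{teo:FBFcycle}
Let $g=0$ and $\tau L\ge7/10$. There exist $\bar\alpha<1$, $s_1>0$, a polytope $\KK\subset\R^4$, and a convex function $h$ with an $L$-Lipschitz gradient, with the following property. For $\varphi=\iota_\KK+\frac s2\|\cdot\|^2$ with $s\in\left]0,s_1\right]$, Algorithm~\ref{algo:FBF} cycles for every sequence $(\alpha_n)$ in $[\bar\alpha,1]$.
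\end{teo}

\begin{proof}
By scaling, it suffices to treat $\tau=1$ and $L=7/10$. We combine a hexagon and a polygon with many sides. Let $k$ be a large multiple of $6$, and set $\omega=2\pi/k$, $U=2-2\cos\omega$ and $\xi=e^{i\pi/3}$. Identify $\R^4$ with $\CC^2$ endowed with
\[
\scal{(v,w)}{(v',w')}=252\operatorname{Re}(\bar vv')+160\operatorname{Re}(\bar ww').
\]
The map $T(v,w)=(\xi v,e^{i\omega}w)$ is an isometry of order $k$. Define
\[
z_n=T^n\Big(1,\frac1U\Big),\qquad
a_n=T^n\Big(0,\frac35+\frac5{16}i\omega\Big),\qquad
b_n=T^n\Big(\xi-\frac{\bar\xi}3,\frac{23}{10}+i\omega\Big),
\]
and
\[
y_n=2z_n-z_{n-1},\qquad x_n=z_{n+1}+a_n-b_n,\qquad X_n=x_n-\frac{a_n}L,\qquad Y_n=y_n-\frac{b_n}L .
\]
Then $u_n=y_n-z_{n+1}=T^n(1,1)$. The vectors $a_n$ and $b_n$ will be the gradients of $h$ at $x_n$ and $y_n$.

Consider the five quantities in the table below. Each is the sum of a contribution of the first coordinate, which is $6$-periodic in $j$, and a remainder, which includes the constant $\pm27$.
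\begin{center}
\begin{tabular}{lrrrrrrl}
\toprule
Quantity&\multicolumn{6}{c}{First coordinate, $j\equiv0,\dots,5\pmod 6$}&Remainder as $k\to+\infty$\\
\midrule
$\scal{u_0-a_0}{x_0-x_j}$&$0$&$-42$&$0$&$84$&$126$&$84$&$32j^2+114j$\\
$\scal{a_0}{X_0-X_j}$&$0$&$0$&$0$&$0$&$0$&$0$&$48j^2+46j$\\
$\scal{b_0}{Y_0-Y_j}$&$0$&$-386$&$-528$&$-284$&$102$&$244$&$184j^2+208j$\\
$\scal{a_0}{X_0-Y_j}+27$&$0$&$0$&$0$&$0$&$0$&$0$&$48j^2+46j+\frac{33}{35}$\\[2pt]
$\scal{b_0}{Y_0-X_j}-27$&$-72$&$-170$&$-240$&$-212$&$-114$&$-44$&$184j^2+208j+72+\frac{31}{35}$\\
\bottomrule
\end{tabular}
\end{center}
The periodic entries follow from the first-coordinate identities
\[
x_0=X_0=\bar\xi/3,\qquad252\,\bar b_0Y_0=-142-210\sqrt3\,i,\qquad252\,\bar b_0X_0=-70-42\sqrt3\,i .
\]
For the remainders, note that the second coordinates of $x_0$, $X_0$ and $Y_0$ have the form $e^{i\omega}/U+c+O(\omega)$ with $c\in\R$, and that the constant $c$ of $Y_0$ exceeds that of $X_0$ by $19/70$. Moreover, for real $A$ and $A'$ and fixed $j$,
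\begin{align*}
\operatorname{Re}\Big((A-i\omega A')\frac{e^{i\omega}(1-e^{ij\omega})}U\Big)
&=\frac{A\big(\cos\omega-\cos(j+1)\omega\big)+\omega A'\big(\sin\omega-\sin(j+1)\omega\big)}U\\
&\longrightarrow\frac A2j^2+(A-A')j .
\end{align*}
This gives the last column. In each row $A>0$. The same formula therefore shows that, for large $k$ and $|j|\le k/2$, each quantity is at least $c_1j^2-c_2(1+|j|)$, with $c_1,c_2>0$ independent of $k$. So, for large $k$, it suffices to check positivity on the limits.

In the first row, the totals at $j=-1,-2,-3$ are $2$, $26$ and $30$, and the polynomial exceeds $42$ at all other $j\ne0$. The second row is positive for $j\ne0$, and the fourth for all $j$. In the third row, the totals at $j=1,-1,-2$ are $6$, $220$ and $422$. In the fifth row, the totals at $j=0,1,-1,-2$ exceed $0$, $294$, $4$ and $278$. At all other $j$, the polynomials in these two rows exceed $528$. We may thus fix $k$ such that the first three quantities are positive for $j\not\equiv0\pmod k$, and the last two are positive for all $j$.

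Define
\[
\psi(x)=\max_n\max\big\{\scal{a_n}{x-X_n},\ 27+\scal{b_n}{x-Y_n}\big\},\qquad
h(x)=\min_w\Big\{\psi(w)+\frac L2\|x-w\|^2\Big\}.
\]
By the last four rows and invariance under $T$, $\psi$ is affine near $X_n$ with gradient $a_n$, and affine near $Y_n$ with gradient $b_n$. Hence its Moreau envelope $h$, which is convex with an $L$-Lipschitz gradient, satisfies $\nabla h=a_n$ near $x_n$ and $\nabla h=b_n$ near $y_n$.

Let $\KK=\conv\{x_n\}$ and $y_n'=z_n+\alpha_n(z_n-z_{n-1})$. If $\bar\alpha$ is close to $1$, then $\nabla h(y_n')=b_n$. If also $s_1$ is small, the strict inequalities of the first row give
\[
y_n'-b_n-x_n=u_n-a_n-(1-\alpha_n)(z_n-z_{n-1})\in\partial\varphi(x_n).
\]
Thus $\prox_\varphi(y_n'-\nabla h(y_n'))=x_n$, and the next iterate is $x_n-a_n+b_n=z_{n+1}$. The algorithm started at $(z_0,z_{-1})$ is therefore periodic. Finally, $\varphi+h$ is strongly convex and invariant under $T$. Its unique minimizer is $0$, and it takes a constant larger value at the points $x_n$.
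\end{proof}

\begin{rem}\label{rem:singular}
Let us return to the sequence \eqref{eq:singular}, where $\kappa=1+L/s$, and suppose that $s\le L$. Fix $\tau L\le2/3$. Then $\mu$ is of order $1/\kappa$, and $1-\alpha_n$ is of order $\kappa^{-1/2}$ for $n\le10^4$. Theorem~\ref{teo:linear} gives the rate $1-c/\sqrt\kappa$ over these iterations, with $c$ depending only on $\tau L$. It gives the same rate for all $n$ if the term $10^{-4}n$ is dropped. Theorem~\ref{teo:convex} gives convergence in both cases.

For the step-size $\tau L=0.9$ used in \cite{MRV}, no such general guarantee is possible. By Theorem~\ref{teo:FBFcycle}, the choice $\alpha_n\equiv(\sqrt\kappa-1)/(\sqrt\kappa+1)$ can cycle when $\kappa$ is large. This does not contradict the experiment in \cite{MRV}, where $\kappa=8$.
\end{rem}

\section{Conclusions}\label{sec:conclu}

For convex minimization without a cocoercive term, condition \eqref{eq:region} decides whether inertia accelerates NFB with a constant relaxation parameter. When it holds, Nesterov's parameters attain the optimal order. When it fails and $\lambda(1+\zeta)\le2$, the optimal order is already attained with no inertia. For Tseng's method, the theory gives accelerated rates for $\tau L\le2/3$.

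Three questions are not settled here. When $g\ne0$, we have only proved that \eqref{eq:sigma} is sufficient. For FBF with both $\varphi$ and $h$ convex, the range $2/3<\tau L<7/10$ remains open. Finally, the lower bound does not cover relaxation parameters that vary with $n$, or inertial parameters chosen adaptively from the iterates.

\begin{thebibliography}{99}
\bibitem{AlvarezAttouch} F. Alvarez, H. Attouch: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. 9 (2001).
\bibitem{AlvesMarcavillaca} M. M. Alves, R. T. Marcavillaca: On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects. arXiv:1812.02138.
\bibitem{AttouchCabot} H. Attouch, A. Cabot: Convergence rate of a relaxed inertial proximal algorithm for convex minimization. Optimization 69 (2020).
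\bibitem{BTB} M. Barr\'e, A. Taylor, F. Bach: Principled analyses and design of first-order methods with inexact proximal operators. Math. Program. 201 (2023).
\bibitem{BauschkeCombettes} H. H. Bauschke, P. L. Combettes: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017).
\bibitem{BeckTeboulle} A. Beck, M. Teboulle: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2 (2009).
\bibitem{BGK} Y. Bello-Cruz, M. L. N. Gon\c calves, N. Krislock: On FISTA with a relative error rule. Comput. Optim. Appl. 84 (2023).
\bibitem{BFN} R. I. Bo\c t, J. Fadili, D.-K. Nguyen: The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv preprint (2025).
\bibitem{BSV} R. I. Bo\c t, M. Sedlmayer, P. T. Vuong: A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs. J. Mach. Learn. Res. 24 (2023).
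\bibitem{BricenoDavis} L. M. Brice\~no-Arias, D. Davis: Forward-backward-half forward algorithm for solving monotone inclusions. SIAM J. Optim. 28 (2018).
\bibitem{BuiCombettes} M. N. B\`ui, P. L. Combettes: Warped proximal iterations for monotone inclusions. J. Math. Anal. Appl. 491 (2020).
\bibitem{Giselsson} P. Giselsson: Nonlinear forward-backward splitting with projection correction. SIAM J. Optim. 31 (2021).
\bibitem{GTD} B. Goujaud, A. Taylor, A. Dieuleveut: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
\bibitem{Guler} O. G\"uler: New proximal point algorithms for convex minimization. SIAM J. Optim. 2 (1992).
\bibitem{JangRyu} U. Jang, E. K. Ryu: Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv preprint (2025).
\bibitem{Le} B. K. Le, M. T. Tran, T. T. T. Pham, K. T. Vo: Reducing the Lipschitz constant in Tseng algorithm and the convergence analysis. arXiv:2609.29552.
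\bibitem{LeGruyer} E. Le Gruyer: Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. Geom. Funct. Anal. 19 (2009).
\bibitem{LRP} L. Lessard, B. Recht, A. Packard: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26 (2016).
\bibitem{MRV} J. J. Maul\'en, F. Rold\'an, C. Vega: Relaxed and inertial nonlinear forward-backward algorithm. arXiv:2507.18856.
\bibitem{MonteiroSvaiter} R. D. C. Monteiro, B. F. Svaiter: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. 23 (2013).
\bibitem{MBG} M. Morin, S. Banert, P. Giselsson: Nonlinear forward-backward splitting with momentum correction. Set-Valued Var. Anal. 31 (2023).
\bibitem{Nesterov} Yu. Nesterov: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl. 27 (1983).
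\bibitem{PT} D. Pasechnyuk-Vilensky, M. Tak\'a\v c: Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584.
\bibitem{PS} S. Pokutta, B. Stellato: The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125.
\bibitem{THG} A. B. Taylor, J. M. Hendrickx, F. Glineur: Exact worst-case performance of first-order methods for composite convex optimization. SIAM J. Optim. 27 (2017).
\bibitem{Tseng} P. Tseng: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. 38 (2000).
\bibitem{Zhang} Y. Zhang: Convergence rates of Tseng's splitting method and its acceleration schemes for monotone inclusion problem with a sum of H\"older continuous operators. arXiv:2606.22392.
\end{thebibliography}

\end{document}
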